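# A Short Proof for Online Steiner Trees on Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the online Steiner tree problem on outerplanar graphs with non-negative edge weights, where the graph is known in advance. Matsubayashi proved that this problem has a deterministic algorithm with competitive ratio $3+2\sqrt2\approx5.828$. We give a short proof of this result with a different algorithm, which achieves the smaller ratio $2+2\sqrt2\approx4.828$. The algorithm fixes a spanning tree when the first request arrives and serves all requests along that tree. Its analysis is one induction with two cases.

## 1 Introduction

In the online Steiner tree problem, an algorithm knows a connected graph $G$ with non-negative edge weights and receives vertices $r_1,r_2,\ldots$ as requests. On receiving $r_i$, it must extend its current tree to a subtree $T_i$ of $G$ containing $r_1,\ldots,r_i$. We call the algorithm *$\rho$-competitive* if $T_i$ always weighs at most $\rho$ times as much as a lightest subtree containing these requests.

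On graphs with $n$ vertices, the greedy algorithm is $O(\log n)$-competitive, and series-parallel graphs already force every deterministic algorithm to have ratio $\Omega(\log n)$. Both results are due to Imase and Waxman [8]. Outerplanar graphs allow constant ratios. The random tree embedding of Gupta, Newman, Rabinovich, and Sinclair [7] gives ratio 8 against oblivious adversaries; see [5,6] for embeddings of $k$-outerplanar graphs. Matsubayashi [10] obtained the deterministic ratio $3+2\sqrt2$ with an algorithm called $\alpha$-Detour. The same paper shows that on outerplanar graphs the greedy algorithm has ratio $\Omega(\log n)$, and that no deterministic algorithm has ratio below 4.

In this paper, we reprove the upper bound of [10] with a different algorithm and improve it to $2+2\sqrt2$ (Sect. 3 and Table 1). We make no new claim about $\alpha$-Detour itself. That algorithm chooses its detours according to the tree built so far. Its analysis, which takes twelve lemmas in the conference version, modifies the graph as requests arrive, distributes edge weights fractionally over a forest of edges, and combines two charging schemes. We need none of these devices, because our algorithm makes all its choices before the second request. The proof consists of three elementary lemmas and one induction.

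**Table 1.** Competitive ratios on weighted outerplanar graphs

| Algorithms | Ratio | Reference |
|---|---|---|
| Greedy | $\Theta(\log n)$ | [8,10] |
| Randomized, oblivious adversary | $\le 8$ | [7] |
| Deterministic | $\ge 4$ | [10] |
| Deterministic | $\le 3+2\sqrt2\approx5.828$ | [10] |
| Deterministic | $\le 2+2\sqrt2\approx4.828$ | This paper |

What we construct is a *universal Steiner tree* in the sense of Jia et al. [9]: a single rooted spanning tree that contains a good Steiner tree for every vertex set including the root. It is well known that such a tree gives an online algorithm; see Busch et al. [4], who achieve ratio $O(\log^7 n)$ on general graphs. We are not aware of an earlier constant ratio for universal Steiner trees of outerplanar graphs.

Our first step, which discards edges that have short detours, is not new. Preferring such detours is the central idea of [10]. Gupta et al. [7] also begin by passing to a graph in which each path attached to an edge is a constant factor longer than that edge, and then build a random tree one path at a time. The test we use to discard edges is that of the greedy spanner [1], applied in a different order. Our contribution is the deterministic rule for growing the tree and its analysis.

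As in [10], the result applies to file allocation. Bartal, Fiat, and Rabani [2] turn a $\rho$-competitive deterministic online Steiner tree algorithm into a randomized file allocation algorithm that is $(2+\sqrt3)\rho$-competitive against adaptive online adversaries. On outerplanar graphs, the resulting ratio drops from about $21.752$ to about $18.020$.

## 2 Preliminaries

For a graph $X$, we write $V_X$, $E_X$, and $w(X)$ for its vertices, edges, and total edge weight. The distance between $u$ and $v$ in $X$ is $d_X(u,v)$, which is infinite if no path joins them. For a tree $U$ and $S\subseteq V_U$, let $U\langle S\rangle$ be the smallest subtree of $U$ containing $S$.

Throughout, $G$ is a connected simple outerplanar graph with $n$ vertices and weights $w(e)\ge0$. Biconnectivity is not assumed. Let $\mathrm{opt}(R)$ be the least weight of a subtree of $G$ containing $R\subseteq V_G$.

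We use the standard fact that an outerplanar graph can be drawn with its vertices on a circle and its edges as non-crossing chords [3]. Number the vertices $0,\ldots,n-1$ around the circle, starting with $r_1=0$. For convenience, add to $G$ a vertex $n$ and an edge $0n$ of weight zero. This pendant edge lies on no path between original vertices. In this numbering,

$$\text{no two edges } ab \text{ and } a'b' \text{ satisfy } a<a'<b<b'. \tag{1}$$

Intervals $[a,b]$ and $(a,b)$ denote sets of vertices. For a spanning subgraph $H$ of $G$ and $a<b$, let $H_{ab}$ be the subgraph of $H$ induced by $[a,b]$, with the edge $ab$ deleted if present.

**Lemma 1.**

(i) *If $ab\in E_G$ and $a<b$, then all neighbors of vertices in $(a,b)$ lie in $[a,b]$. Hence a path that starts in $(a,b)$ and ends outside $(a,b)$ contains $a$ or $b$.*

(ii) *A path from $s$ to $t$ that stays in $[s,t]$ visits its vertices in increasing order.*

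*Proof.* Part (i) is immediate from (1). For (ii), suppose that the first decreasing step arrives at $v$. Then $p<v<q$ for some earlier edge $pq$ of the path. Since $t\ge q$, part (i) forces the path to visit $p$ or $q$ again, a contradiction. □

## 3 Algorithm α-Split and Its Competitiveness

### 3.1 Overview

Fix $\alpha>1$. We first thin out $G$ to a subgraph $H$ in which going around an edge $ab$ through $(a,b)$ costs more than $\alpha\,w(ab)$. This increases the optimum by a factor of at most $\alpha$.

We then grow a spanning tree of $H$. In each step, we take a tree edge $ab$ with no tree vertex between its ends, assign every vertex between them to the nearer end, and add shortest paths from $a$ and $b$ to the place where the two classes meet. Distances are measured afresh from $\{a,b\}$ in every step, without regard to the root.

The analysis undoes these steps one at a time while shrinking a competing solution. In each step, our cost falls by at most a constant times the weight that the competitor loses.

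### 3.2 Definition

A *gap* of a subtree $U$ of $G$ is a nonempty interval $(a,b)$ such that $a,b\in V_U$ and $(a,b)\cap V_U=\emptyset$. Steps 1 and 2 below are run once, when $r_1$ arrives.

**α-Split**

1. Start with the edgeless graph $H$ on $[0,n]$. Examine the edges $ab$ of $G$, where $a<b$, in non-decreasing order of $b-a$. Add $ab$ to $H$ if $d_{H_{ab}}(a,b)>\alpha\,w(ab)$.
2. Start with the tree $U$ consisting of the edge $0n$. While $U$ has a gap $(a,b)$, call Split$(a,b)$.
3. Answer each request $r_i$ with $T_i:=U\langle\{r_1,\ldots,r_i\}\rangle$.

**Split$(a,b)$**

1. For $v\in[a,b]$, let $h(v):=\min\{d_{H_{ab}}(a,v),\,d_{H_{ab}}(b,v)\}$. Compute a shortest-path forest of $H_{ab}$ with roots $a$ and $b$. It consists of vertex-disjoint trees $F_a\ni a$ and $F_b\ni b$ covering $[a,b]$, in which the path from each $v$ to its root has weight $h(v)$.
2. Let $x$ be the largest vertex of $F_a$, so that $x+1$ belongs to $F_b$. Add to $U$ the path $P_a$ between $a$ and $x$ in $F_a$, and the path $P_b$ between $x+1$ and $b$ in $F_b$.

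Either path may be a single vertex. Ties are broken by any fixed rule.

### 3.3 Correctness

**Lemma 2.** *After Step 1 of $\alpha$-Split, the following hold for $a<b$.*

(i) *If $ab\in E_G$, then $d_H(a,b)\le\alpha\,w(ab)$. In particular, $H$ is connected and contains $0n$.*

(ii) *If $ab\in E_H$, then $d_{H_{ab}}(a,b)>\alpha\,w(ab)$.*

*Proof.* Each edge $ab$ is either added or already has a detour of weight at most $\alpha\,w(ab)$ in $H$, which gives (i). All other edges within $[a,b]$ are examined before $ab$, so $H_{ab}$ does not change afterwards, which gives (ii). □

**Lemma 3.** *Throughout Step 2 of $\alpha$-Split, $U$ is a subtree of $H$, and $ab\in E_U$ for each gap $(a,b)$. Every call of Split is well defined, and Step 2 ends with a spanning tree of $H$.*

*Proof.* The first assertion holds initially. Suppose that it holds before a call Split$(a,b)$. Since $H$ is connected, Lemma 1(i) shows that every vertex of $(a,b)$ reaches $a$ or $b$ within $H_{ab}$. Thus the forest exists.

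The path $P_a$ stays in $[a,x]$, so it is increasing by Lemma 1(ii). Every vertex of $[a,x]$ therefore lies on $P_a$ or between the ends of one of its edges. By Lemma 1(i), every path from such a vertex to $b$ meets $P_a$. Since $P_b$ is disjoint from $P_a$, it stays in $[x+1,b]$, and so it is also increasing. Hence the two ends of each new gap are joined by an edge of $P_a$ or $P_b$.

The two paths meet the old tree only in $a$ and $b$, respectively, so $U$ remains a tree. At least one of $x$ and $x+1$ is a new vertex, so Step 2 terminates. It then leaves no gap, which means that $U$ is spanning. □

Consequently, $T_1\subseteq T_2\subseteq\cdots$ are subtrees of the original graph, and $\alpha$-Split is a deterministic online algorithm. It builds $U$ with $O(n)$ shortest-path computations.

### 3.4 Competitiveness

From now on, $U$ is the final tree and

$$c:=\max\Bigl\{2+\frac2\alpha,\ \frac{\alpha}{\alpha-1}\Bigr\}.$$

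**Lemma 4.** *Every connected subgraph $Z$ of $H$ containing the vertex $0$ satisfies $w(U\langle V_Z\rangle)\le c\,w(Z)$.*

*Proof.* Let $U_j$ be the tree after $j$ calls of Split. We prove the claim for all $Z$ with $V_Z\subseteq V_{U_j}$, by induction on $j$. It holds for $j=0$ because $w(U_0)=0$.

Let the $j$th call be Split$(a,b)$, with $h$, $P_a$, and $P_b$ as defined there. Put

$$N:=V_Z\cap(a,b),\qquad S:=V_Z\setminus N.$$

Then all vertices of $N$ lie on $P_a\cup P_b$, and $0\in S\subseteq V_{U_{j-1}}$. We may assume that $N\neq\emptyset$. By the induction hypothesis, it suffices to find a connected subgraph $Z'$ of $H$ with vertex set $S$ such that

$$\Delta:=w(U\langle V_Z\rangle)-w(U\langle S\rangle)\ \le\ c\,\bigl(w(Z)-w(Z')\bigr). \tag{2}$$

Let $Y$ be the subgraph formed by the edges of $Z$ that have an end in $N$. By Lemma 1(i), $Y$ is a subgraph of $H_{ab}$, and a path of $Z$ can enter or leave $N$ only through $a$ or $b$. Since $Z$ is connected and contains $0$, every vertex of $N$ is joined in $Y$ to $a$ or $b$. Thus $S$ contains $a$ or $b$, and

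$$m:=\max_{v\in N}h(v)\le w(Y).$$

Call $v\in N$ *stray* if it lies on $P_a$ while $a\notin S$, or on $P_b$ while $b\notin S$. The vertices of $N$ on $P_a$, if any, are covered by a subpath of $P_a$ that starts at $a$ and weighs at most $m$. The same holds for $P_b$ and $b$. Add these subpaths to $U\langle S\rangle$, together with the tree edge $ab$ if there is a stray vertex. The result is a subtree of $U$ containing $V_Z$. Therefore,

$$\Delta\le\begin{cases}2m&\text{if no vertex is stray,}\\ 2m+w(ab)&\text{otherwise.}\end{cases} \tag{3}$$

*Case 1: $Y$ contains no path between $a$ and $b$.* No path of $Z$ between vertices of $S$ visits $N$. Hence $Z':=Z-N$ is connected, and $w(Z)-w(Z')=w(Y)$.

Suppose that some $v$ is stray, say $v$ lies on $P_b$ and $b\notin S$. Then $Y$ contains a path from $a$ to $v$. Continuing along $P_b$ gives a walk from $a$ to $b$ in $H_{ab}$, so Lemma 2(ii) yields

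$$\alpha\,w(ab)\le w(Y)+h(v)\le2w(Y).$$

With or without a stray vertex, (3) now gives $\Delta\le(2+2/\alpha)\,w(Y)\le c\,w(Y)$, which is (2).

*Case 2: $Y$ contains a path $Q$ between $a$ and $b$.* Now $a,b\in S$, so no vertex is stray. Let $Z'$ be $Z-N$ together with the edge $ab$. This graph is connected, because $ab$ can replace any passage through $N$. By Lemma 2(ii),

$$w(Z)-w(Z')\ge w(Y)-w(ab)\ge w(Y)-w(Q)/\alpha.$$

From any $v\in N$, we can follow a path of $Y$ until it first meets $Q$, and then follow $Q$ to its nearer end. Hence $m\le\bigl(w(Y)-w(Q)\bigr)+w(Q)/2$. Using (3), $c\ge2$, and $c(1-1/\alpha)\ge1$, we obtain

$$\begin{aligned}
\Delta&\le2\bigl(w(Y)-w(Q)\bigr)+w(Q)\\
&\le c\bigl(w(Y)-w(Q)\bigr)+c\,(1-1/\alpha)\,w(Q)\\
&=c\bigl(w(Y)-w(Q)/\alpha\bigr).
\end{aligned}$$

This proves (2). □

For $\alpha=\sqrt2$, both terms in the definition of $c$ equal $2+\sqrt2$, and we arrive at our result.

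**Theorem 1.** *On every connected outerplanar graph with non-negative edge weights, the deterministic algorithm $\sqrt2$-Split is $(2+2\sqrt2)$-competitive. Indeed, its tree $U$, which is fixed once the weighted graph and $r_1$ are given, satisfies*

$$w(U\langle R\rangle)\le(2+2\sqrt2)\,\mathrm{opt}(R)$$

*for every vertex set $R$ containing $r_1$.*

*Proof.* Take a lightest subtree of $G$ containing $R$, and replace each of its edges by a shortest path of $H$ between the same ends. By Lemma 2(i), the result is a connected subgraph $Z$ of $H$ with $R\subseteq V_Z$ and $w(Z)\le\sqrt2\,\mathrm{opt}(R)$. By Lemma 4,

$$w(U\langle R\rangle)\le w(U\langle V_Z\rangle)\le(2+\sqrt2)\,w(Z)\le(2+2\sqrt2)\,\mathrm{opt}(R).$$

Taking $R=\{r_1,\ldots,r_i\}$ bounds $w(T_i)$ for every $i$. □
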